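# Sharing Generators: Optimal Simultaneous Zonotope Approximation Using Macbeath Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropical compression of a multi-output ReLU layer requires many zonotopes to be approximated with one common set of generator directions. We determine how much this sharing can save. In fixed dimension, the worst-case number of common directions needed to approximate $m$ zonotopes in $\mathbb R^{d+1}$, each of total generator length one, within Hausdorff distance $\varepsilon$ has order

$$\min\left\{m\,\varepsilon^{-2d/(d+3)},\ \sqrt m\,\varepsilon^{-d/2},\ \varepsilon^{-d}\right\}.$$

Thus sharing saves only a constant factor up to a threshold, beyond which a square-root law holds. We also find the exact order when the positive and negative zonotopes of a network may compensate each other's errors. For $d\ge2$ this can be better by a polynomial factor. Finally, we prove a sharp version of Dudley's theorem for $m$ convex bodies with common facet normals. None of the bounds has a logarithmic gap.

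## 1 Introduction

Structured compression replaces a layer of a neural network by a narrower one. For ReLU layers, tropical geometry turns this into a question about polytopes: each output is a difference of two tropical polynomials whose extended Newton polytopes are zonotopes (Zhang et al., 2018). Fotopoulos et al. (2024) bound the compression error by a sum of Hausdorff distances between such zonotopes. All outputs read from the same neurons, so the new zonotopes must share their generator directions. They call the resulting task *simultaneous zonotope approximation*, and their algorithm TropNNC addresses it by clustering.

For a single zonotope, the optimal approximation rate is known. For $m$ zonotopes there are two immediate strategies. One gives each zonotope its own directions, and needs $O(m\varepsilon^{-2d/(d+3)})$ of them. The other rounds all generators to a fixed net of $O(\varepsilon^{-d})$ directions. We ask what lies in between: **when does sharing directions help, and by how much?**

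**Contributions.** We answer this question up to constants depending only on $d$. Our results include:

- Determining the optimal error of simultaneous zonotope approximation for every number of zonotopes and directions (Theorem 6). There is an intermediate regime in which both strategies above are polynomially suboptimal.
- Determining the optimal error when signed weights are allowed (Theorem 7). This gives the worst-case cost of matching positive and negative zonotopes separately (Corollary 8).
- Showing that $O(\min\{\sqrt m\,\varepsilon^{-d/2},\varepsilon^{-d}\})$ common facet normals suffice for any $m$ convex bodies in the unit ball, and that this is optimal (Theorem 9).

The main tool is an extremal convex function whose local geometry controls the approximation error in all directions at once. All proofs are in the appendix.

## 2 Related Work

Misiakos et al. (2022) connected network compression with Hausdorff approximation of zonotopes. TropNNC (Fotopoulos et al., 2024) and TROPICS (Vossos and Maragos, 2026) develop this approach. Their guarantees are expressed through the clusters found, and do not identify the best error attainable at a given width.

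For one zonotope, Bourgain et al. (1989) proved the lower bound $K^{-(d+3)/(2d)}$ for approximation with $K$ generators. Matoušek (1996) matched it for $d\ge4$, and Siegel (2025) removed the remaining logarithms for $d=2,3$. Reis and Rothvoss (2026) treat the complementary regime of growing dimension. For one convex body, Dudley (1974) showed that $O(\varepsilon^{-d/2})$ facets suffice. The fixed-dimensional rates are the cases $m=1$ of Theorems 6 and 9. To our knowledge, the optimal dependence on $m$ has not been studied for either problem.

Our proofs use several earlier ideas. The overlap property of Macbeath regions goes back to Ewald et al. (1970), and a version for functions appears in Chen et al. (2026). Arya et al. (2019) used polarity to show that few disjoint Macbeath regions have small volume. Our Lemma A.2 is a summed form of that principle. Splitting a point among surrounding grid points is the dual quantization of Pagès and Wilbertz (2012). The variational proof of Proposition 4 is inspired by the change of density of Lewis (1978). The signed upper bound adapts the discrepancy arguments of Matoušek (1995, 1996) and Siegel (2025).

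## 3 Zonotopes of Neural Networks

Throughout, $d\ge1$ is fixed. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide constants depending only on $d$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the volume or cardinality of a set.

**Zonotopes.** A zonotope is a Minkowski sum $Z=\bigoplus_i[0,z_i]\subset\mathbb R^{d+1}$. Its *length* is $\ell(Z)=\sum_i\|z_i\|$, and its support function is $h_Z(x)=\sum_i\langle x,z_i\rangle_+$. The Hausdorff distance satisfies
$$H(Z,\tilde Z)=\max_{\|x\|=1}|h_Z(x)-h_{\tilde Z}(x)|.$$

**Definition 1.** Let $G$ be a finite set of nonzero vectors, called *directions*. A zonotope is *supported on $G$* if it equals $\bigoplus_{g\in G}c_g[0,g]$ with all $c_g\ge0$.

**ReLU layers.** Consider a network with inputs $x\in\mathbb R^d$ and outputs
$$v_j(x)=\sum_i c_{ji}\langle (x,1),w_i\rangle_+,\qquad j\in[m].$$
The positive zonotope $P_j$ is generated by the vectors $|c_{ji}|w_i$ with $c_{ji}>0$, and the negative zonotope $Q_j$ by those with $c_{ji}<0$. The *path norm* of the network is $\sum_j(\ell(P_j)+\ell(Q_j))$. For two networks, put
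$$\mathcal E=\sum_{j}\big(H(P_j,\tilde P_j)+H(Q_j,\tilde Q_j)\big),\qquad \mathcal E_\pm=\sum_jH(P_j\oplus\tilde Q_j,\ \tilde P_j\oplus Q_j).$$
Since $v_j(x)=h_{P_j}(x,1)-h_{Q_j}(x,1)$, we have
$$\frac1{\sqrt{r^2+1}}\max_{\|x\|\le r}\|v(x)-\tilde v(x)\|_1\le\mathcal E_\pm\le\mathcal E .$$
The quantity $\mathcal E$ is the bound underlying TropNNC. The quantity $\mathcal E_\pm$ allows the two errors of each output to cancel.

**Reduction to a cube.** Let $\Omega=[-1,1]^d$. For a finitely supported probability measure $\mu$ on $\mathbb R^d$, let
$$Z(\mu)=\bigoplus_t\mu(\{t\})\,[0,(t,1)].$$
Assign each nonzero generator $z$ of a zonotope $Z$ to a facet of $[-1,1]^{d+1}$ containing $z/\|z\|_\infty$. This splits $Z$ into at most $2(d+1)$ summands. Up to a signed permutation of coordinates, each has the form $cZ(\mu)$ with $\mu$ on $\Omega$, and the factors $c$ sum to at most $\ell(Z)$. For upper bounds we may therefore treat each facet separately, at a constant-factor cost in the number of directions.

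## 4 Approximation based on Macbeath regions

Suppose an atom $t$ of $\mu$ is split among points with barycenter $t$. The error in direction $x$ is then the Jensen gap of the convex function $t\mapsto\langle x,(t,1)\rangle_+$. This section describes how far atoms can be spread while all such gaps remain small on average.

Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$, and write
$$\Delta_f(t,u)=f(t+u)+f(t-u)-2f(t).$$

**Definition 2 (Macbeath region).** For $F\in\mathcal F$ and $0<\varepsilon\le1$, let
$$M(t)=\{u\in\mathbb R^d:\ \Delta_F(t,u)+\varepsilon\|u\|^2\le\varepsilon\}.$$

This is a symmetric convex body lying between the balls of radii $\varepsilon/4$ and $1$. The first proposition says that random points, chosen without knowledge of $F$, serve all but a few of these regions.

**Proposition 3.** *Fix $F\in\mathcal F$ and $0<\varepsilon\le1$. Let $S$ consist of $q\ge1$ independent uniform points of $[-2,2]^d$. There is a finite set $S'$, depending on $S$, with $\mathbb E|S'|\lesssim\varepsilon^{-d}/q$, such that every $t\in\Omega$ is a convex combination of points of $S\cup S'$ lying in $t+\frac12M(t)$.*

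A zonotope presents infinitely many convex functions, one for each $x$. The second proposition replaces them by a single one.

**Proposition 4.** *Let $\mu$ be a finitely supported probability measure on $\Omega$, and let $0<\varepsilon\le1$. There is $F\in\mathcal F$ whose Macbeath regions satisfy*
$$\int\max_{u\in\frac12M(t)}\Delta_f(t,u)\,d\mu(t)\lesssim\varepsilon\qquad\text{for every }f\in\mathcal F.$$

## 5 Compression Algorithms and Optimal Rates

### 5.1 Single output

With one output, the positive and negative zonotopes can each take half of the neurons. The following known theorem then gives the optimal rate.

**Theorem 5 (Siegel, 2025, Theorem 1).** *For every probability measure $\tau$ on the sphere $\mathbb S^d$ and every $n\ge1$, there is a probability measure $\tau'$ on at most $n$ points of $\mathbb S^d$ with*
$$\max_{\|x\|=1}\Big|\int|\langle x,w\rangle|\,d(\tau-\tau')(w)\Big|\lesssim n^{-(d+3)/(2d)}.$$

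### 5.2 Multi-output

For integers $m,K\ge1$, put $\bar m=\min\{m,K\}$ and
$$R(m,K)=\min\Big\{\Big(\frac{\bar m}K\Big)^{\frac{d+3}{2d}},\ \Big(\frac{\bar m}{K^2}\Big)^{\frac1d}\Big\},\qquad R_\pm(m,K)=K^{-\frac1d}\Big(\frac{\bar m}K\Big)^{\frac{d+1}{2d}}.$$

#### 5.2.1 Algorithm with nonnegative weights

With $q$ shared random directions, Proposition 3 leaves each zonotope $O(\varepsilon^{-d}/q)$ private directions to add. Balancing $q$ against $m\varepsilon^{-d}/q$ gives the square-root law.

**Algorithm 1** (input: measures $\mu_1,\dots,\mu_m$ on $\Omega$ and $0<\varepsilon\le 1$).

1. Draw a set $S$ of $q=\lceil\sqrt m\,\varepsilon^{-d/2}\rceil$ uniform points of $[-2,2]^d$.
2. For each $j$, take the function $F_j$ given by Proposition 4 for $\mu_j$, with regions $M_j(t)$.
3. Take the additional set $S_j$ given by Proposition 3 for $F_j$.
4. Split each atom $t$ of $\mu_j$ among points of $(S\cup S_j)\cap(t+\frac12M_j(t))$, preserving its barycenter.
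5. Return the zonotopes $Z(\nu_j)$ of the resulting measures $\nu_j$.

The best of this algorithm, separate approximation, and rounding to a net is always optimal.

**Theorem 6.** *Let $m,K\ge1$.*

*(i) For any zonotopes $Z_1,\dots,Z_m\subset\mathbb R^{d+1}$, there are zonotopes $\tilde Z_j$ supported on a common set of at most $K$ directions such that*
$$H(Z_j,\tilde Z_j)\lesssim R(m,K)\,\ell(Z_j)\qquad\text{for every }j.$$

*(ii) There are zonotopes $Z_1,\dots,Z_m$, not all $\{0\}$ and with at most $2^{d+1}K$ generators in total, such that all zonotopes $\tilde Z_j$ supported on a common set of at most $K$ directions satisfy*
$$\sum_jH(Z_j,\tilde Z_j)\gtrsim R(m,K)\sum_j\ell(Z_j).$$

Solving $R(m,K)\asymp\varepsilon$ gives three regimes.

| Number of zonotopes | Directions needed | Optimal strategy |
|---|---|---|
| $m\le\varepsilon^{-d(d-1)/(d+3)}$ | $m\,\varepsilon^{-2d/(d+3)}$ | Separate approximation |
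| $\varepsilon^{-d(d-1)/(d+3)}\le m\le\varepsilon^{-d}$ | $\sqrt m\,\varepsilon^{-d/2}$ | Algorithm 1 |
| $m\ge\varepsilon^{-d}$ | $\varepsilon^{-d}$ | A fixed net |

The lower bound uses interleaved translates of a grid. An approximant either moves mass away from its own grid, or concentrates it near too few grid points. A sawtooth function detects the first possibility, and a sum of smooth bumps detects the second.

#### 5.2.2 Algorithm with signed weights

The sawtooth argument needs nonnegative weights. Without that constraint, shared directions can correct the error left by private ones.

**Algorithm 2** (input: measures $\mu_1,\dots,\mu_m$ on $\Omega$ and $K\ge m$).

1. Take a shared lattice in $\Omega$ with $O(K)$ points.
2. For each $j$, find a measure $\nu_j$ on $O(K/m)$ private points whose lattice interpolation error is close to that of $\mu_j$ (Lemma A.4).
3. Keep $\nu_j$, and add the signed measure obtained by splitting the atoms of $\mu_j-\nu_j$ onto the lattice.

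**Theorem 7.** *Both parts of Theorem 6 hold with $R$ replaced by $R_\pm$ and $H(Z_j,\tilde Z_j)$ replaced by $H(Z_j\oplus Z_j^-,Z_j^+)$. Here all the zonotopes $Z_j^+,Z_j^-$ are supported on a common set of at most $K$ directions.*

**Corollary 8.** *Over networks with $m$ outputs and path norm at most one, the worst-case optimal values of $\mathcal E$ and $\mathcal E_\pm$ at compressed width $K$ have orders $R(m,K)$ and $R_\pm(m,K)$. Both orders are attained by networks with nonnegative output weights, and*
$$\frac{R(m,K)}{R_\pm(m,K)}=\min\Big\{\bar m^{\frac1d},\ (K/\bar m)^{\frac{d-1}{2d}}\Big\}.\tag{1}$$

In the worst case, matching $P_j$ and $Q_j$ separately therefore costs only a constant when $m=1$, $m\ge K$ or $d=1$. The cost peaks at $K^{(d-1)/(d(d+1))}$, when $m\asymp K^{(d-1)/(d+1)}$.

**Example 1.** Let $d=3$. For $m=\varepsilon^{-2}$, separate approximation and a fixed net both use about $\varepsilon^{-3}$ directions, while the optimum is $\varepsilon^{-5/2}$. For $m=\sqrt K$, some network of path norm one with nonnegative output weights has $\mathcal E\gtrsim K^{-1/2}$ for every compression. The same network admits a compression with $\mathcal E_\pm\lesssim K^{-2/3}$ once negative weights are introduced.

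**Connections to polytope approximation.** For a convex body $A\subset\mathbb R^{d+1}$, let
$$A^G=\{y:\langle y,g\rangle\le h_A(g)\text{ for all }g\in G\}$$
be its circumscribed polyhedron with normals $G$. Proposition 3 also yields a simultaneous form of Dudley's theorem.

**Theorem 9.** *Let $0<\varepsilon\le1$. The least $K$ such that any $m$ convex bodies $A_j$ in the unit ball of $\mathbb R^{d+1}$ admit a set $G$ with $|G|\le K$ and $\max_jH(A_j,A_j^G)\le\varepsilon$ satisfies*
$$K\asymp\min\{\sqrt m\,\varepsilon^{-d/2},\ \varepsilon^{-d}\}.$$

**Limitations.** The constants depend on $d$, so the rates are informative when the width is large relative to the input dimension. The algorithms serve as existence proofs, and we do not analyze their running time. The lower bounds concern the Hausdorff quantities $\mathcal E$ and $\mathcal E_\pm$. The error of a network on a particular input set may be smaller.

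**Broader Discussion.** Algorithm 1 returns outer approximations, $Z(\mu_j)\subseteq Z(\nu_j)$, and its error bound holds for every convex 1-Lipschitz test function. Its shared directions do not depend on the zonotopes. A further output can thus be added at an expected cost of $O(\varepsilon^{-d}/q)$ directions, without changing the existing ones.

## 6 Conclusion

We determined the optimal worst-case rate of simultaneous zonotope approximation in every fixed dimension. Sharing starts to help at $m\asymp K^{(d-1)/(d+1)}$. From there, the number of directions grows like $\sqrt m$ until a fixed net suffices. The same square-root law governs common facet normals. For tropical compression, the results show that allowing positive and negative zonotopes to compensate each other can improve the attainable guarantee by a power of the width.

## A Appendix

We first prove the two propositions on Macbeath regions, and then the results of Section 5 in order.

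### A.1 Proof of Proposition 3

If $f$ is convex and $p$ is a subgradient at $t$, then for $0\le\lambda\le1$,
$$0\le f(t+u)-f(t)-\langle p,u\rangle\le\Delta_f(t,u),\qquad \Delta_f(t,\lambda u)\le\lambda\Delta_f(t,u).\tag{2}$$
Hence every convex combination $t=\sum_s\alpha_ss$ satisfies
$$0\le\sum_s\alpha_sf(s)-f(t)\le\max_s\Delta_f(t,s-t).\tag{3}$$

Put $\hat F=F+\frac\varepsilon2\|\cdot\|^2$, so that $M(t)=\{u:\Delta_{\hat F}(t,u)\le\varepsilon\}$. Let $\phi_t$ be $\hat F$ minus a supporting affine function at $t$. Then $\phi_t\ge0$, $\phi_t(t)=0$, and $\phi_t$ has the same second differences as $\hat F$.

**Lemma A.1.** *If $s-t\in\frac14M(t)$, then $\frac14M(t)\subseteq M(s)\subseteq2M(t)$.*

*Proof.* Let $v=s-t$. If $u\in\frac14M(t)$, then $v\pm u\in\frac12M(t)$. By (2), $\phi_t(s\pm u)\le\varepsilon/2$, so $u\in M(s)$.

Now let $u\in M(s)$. The point $t\pm u/2$ is the midpoint of $s\pm u$ and $t-v$. Therefore
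$$\Delta_{\hat F}(t,u/2)\le\tfrac12\big(\phi_t(s+u)+\phi_t(s-u)\big)+\phi_t(t-v)\le\tfrac\varepsilon2+\phi_t(t+v)+\phi_t(t-v)\le\tfrac{3\varepsilon}4.\qquad\square$$

Fix $\theta=1/(288d)$.

**Lemma A.2.** *Let $t_a\in\Omega$ be finitely many points and $M_a=M(t_a)$. If the sets $t_a+\theta M_a$ are disjoint, then $\sum_a|M_a|^{-1}\lesssim\varepsilon^{-d}$.*

*Proof.* Let $\|\cdot\|_a$ be the norm with unit ball $M_a$, and let $M_a^\circ$ be the polar body. Consider the $\varepsilon$-subdifferential
$$D_a=\{p:\ \hat F(t_a+u)\ge\hat F(t_a)+\langle p,u\rangle-\varepsilon\ \text{ for all }u\}.$$
Taking unit vectors $u$ shows that $D_a$ lies in the ball of radius $\sqrt d+3$. Its support function is
$$h(u)=\inf_{\lambda>0}\frac{\hat F(t_a+\lambda u)-\hat F(t_a)+\varepsilon}\lambda,$$
because this function is finite and sublinear and $D_a=\{p:\langle p,\cdot\rangle\le h\}$.

Let $\|u\|_a=1$. In computing $h(u)+h(-u)$ we may replace $\hat F$ by $\phi_{t_a}$, and both infima are then nonnegative. One of the values $\phi_{t_a}(t_a\pm u)$ is at least $\varepsilon/2$. The corresponding quotient is at least $\varepsilon$ for $\lambda\le1$, and at least $\varepsilon/2$ for $\lambda\ge1$ by convexity. Thus $D_a-D_a\supseteq\frac\varepsilon2M_a^\circ$.

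The centroid $p_a$ of $D_a$ satisfies $D_a-D_a\subseteq(d+1)(D_a-p_a)$. Set
$$\gamma=\frac1{4(d+1)},\qquad E_a=p_a+\gamma\varepsilon M_a^\circ.$$
For $p\in E_a$ we have $p+\gamma\varepsilon M_a^\circ\subseteq D_a$. So $\Psi=\hat F-\langle p,\cdot\rangle$ satisfies
$$\Psi(y)\ge\Psi(t_a)-\varepsilon+\gamma\varepsilon\|y-t_a\|_a\qquad\text{for all }y.\tag{4}$$

Suppose $p\in E_a\cap E_b$. By (4) for $b$, we have $\Psi\ge\Psi(t_b)-\varepsilon$ everywhere. For $u\in M_b$ this gives
$$\Psi(t_b+u)\le2\Psi(t_b)+\varepsilon-\Psi(t_b-u)\le\Psi(t_b)+2\varepsilon\le\Psi(t_a)+3\varepsilon.$$
Then (4) for $a$ yields $t_b+M_b\subseteq t_a+(4/\gamma)M_a$.

Among the indices with $p\in E_a$, choose $a$ with $|M_a|$ smallest. Comparing volumes of the disjoint sets $t_b+\theta M_b$ shows that $p$ lies in at most $(4/(\gamma\theta))^d$ sets $E_b$. All these sets lie in a fixed ball, so $\sum_a|E_a|\lesssim1$. Finally, John's theorem gives $|M_a||M_a^\circ|\gtrsim1$, whence $|E_a|\gtrsim\varepsilon^d/|M_a|$. $\square$

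*Proof (Proposition 3).* Take a maximal family of points $t_a\in\Omega$ for which the sets $t_a+\theta M_a$ are disjoint. It is finite, since each such set contains a ball of radius $\theta\varepsilon/4$. By John's theorem there are linear maps $T_a$ with $T_a\Omega\subseteq M_a\subseteq d\,T_a\Omega$. For $\sigma\in\{\pm1\}^d$, define the box
$$B_{a,\sigma}=t_a+T_a\{y:\ \tfrac1{32}\le\sigma_ky_k\le\tfrac1{16}\text{ for all }k\}\subset[-2,2]^d.$$
Its volume is $\gtrsim|M_a|$. The set $S$ misses it with probability
$$(1-4^{-d}|B_{a,\sigma}|)^q\lesssim\frac1{q|M_a|}.$$
Let $S'$ consist of the centers of the missed boxes. Lemma A.2 gives $\mathbb E|S'|\lesssim\varepsilon^{-d}/q$.

Let $t\in\Omega$. By maximality, $t+\theta M(t)$ meets some $t_a+\theta M_a$, say at $s$. Lemma A.1 gives $M(t)\subseteq4M(s)\subseteq8M_a$. Consequently
$$t-t_a\in9\theta M_a=\tfrac1{32d}M_a\subseteq\tfrac1{32}T_a\Omega.$$
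Another use of Lemma A.1 gives $M_a\subseteq4M(t)$.

Choose a point $t_a+T_ay^\sigma$ of $S\cup S'$ in each box $B_{a,\sigma}$. For every $z$ we have $\max_\sigma\langle z,y^\sigma\rangle\ge\|z\|_1/32$. Hence the convex hull of the $y^\sigma$ contains $\frac1{32}\Omega$, and $t$ is a convex combination of the chosen points. Each of them lies in $t+\frac3{32}M_a\subseteq t+\frac12M(t)$. $\square$

### A.2 Proof of Proposition 4

For $F\in\mathcal F$, define
$$V_t(u)=\frac{\Delta_F(t,u)}\varepsilon+\|u\|^2,\qquad W_t=\int_{\mathbb R^d}e^{-V_t(u)}du,\qquad\Phi(F)=\int\log W_t\,d\mu(t).$$
The functions in $\mathcal F$ vanishing at $0$ form a compact set under locally uniform convergence. The functional $\Phi$ ignores additive constants and is continuous by dominated convergence. Let $F$ minimize it, and let $\pi_t$ be the probability measure with density $e^{-V_t}/W_t$.

Fix $f\in\mathcal F$. Since $\mathcal F$ is convex, the right derivative of $\Phi((1-\lambda)F+\lambda f)$ at $\lambda=0$ is nonnegative. We may differentiate under the integral, because all second differences lie in $[0,2\|u\|]$. This gives
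$$\int\mathbb E_{\pi_t}\Delta_f(t,\cdot)\,d\mu\le\int\mathbb E_{\pi_t}\Delta_F(t,\cdot)\,d\mu\le\varepsilon\int\mathbb E_{\pi_t}V_t\,d\mu.\tag{5}$$

The function $V_t$ is convex and vanishes at $0$, so $V_t(u/2)\le V_t(u)/2$. Therefore
$$\mathbb E_{\pi_t}e^{V_t/2}\le W_t^{-1}\int e^{-V_t(u/2)}du=2^d.$$
By Jensen's inequality, $\mathbb E_{\pi_t}V_t\le2d\log2$. The right side of (5) is thus $O(\varepsilon)$.

It remains to pass from averages to maxima. We have $M(t)=\{V_t\le1\}$, and $\{V_t\le\lambda\}\subseteq\lambda M(t)$ for $\lambda\ge1$. Hence
$$W_t=\int_0^\infty e^{-\lambda}\,|\{V_t\le\lambda\}|\,d\lambda\le(1+d!)\,|M(t)|.$$
So $\pi_t$ has density $\gtrsim1/|M(t)|$ on $M(t)$.

Let $u\in\frac12M(t)$. The nonnegative convex function $\Delta_f(t,\cdot)$ is bounded at $u$ by its average over $u+\frac12M(t)\subseteq M(t)$. It follows that
$$\Delta_f(t,u)\le\frac{2^d}{|M(t)|}\int_{M(t)}\Delta_f(t,y)\,dy\lesssim\mathbb E_{\pi_t}\Delta_f(t,\cdot).$$
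Maximize over $u$, integrate against $\mu$, and apply (5). $\square$

### A.3 Proof of Theorem 6

**Upper bound.** By Section 3, assume $Z_j=Z(\mu_j)$ with $\mu_j$ on $\Omega$, and allow $K/(2(d+1))$ directions. Whenever a claimed rate is bounded below by a constant, the approximant $\{0\}$ suffices. We prove three bounds, whose minimum is $R(m,K)$.

*The bound $K^{-1/d}$.* Move every atom to the nearest point of a common lattice of spacing $\asymp K^{-1/d}$.

*The bound $(m/K^2)^{1/d}$.* Run Algorithm 1. By Proposition 3, some outcome uses at most
$$q+O(m\varepsilon^{-d}/q)\lesssim\sqrt m\,\varepsilon^{-d/2}$$
points. By (3) and Proposition 4,
$$0\le\int f\,d\nu_j-\int f\,d\mu_j\lesssim\varepsilon\qquad\text{for all }f\in\mathcal F\text{ and all }j.$$
Taking $f(t)=\langle x,(t,1)\rangle_+$ with $\|x\|=1$ gives $Z(\mu_j)\subseteq Z(\nu_j)$ and $H(Z(\mu_j),Z(\nu_j))\lesssim\varepsilon$. Choose $\varepsilon=C(m/K^2)^{1/d}$ with $C$ large enough to meet the budget. If this exceeds $1$, the bound is trivial.

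*The bound $(m/K)^{(d+3)/(2d)}$.* Give each zonotope $n=\lfloor K/(2(d+1)m)\rfloor$ directions, where we may assume $n\ge1$. After normalization, Theorem 5 provides $z_1,\dots,z_n$ with
$$\Big|\sum_i|\langle x,z_i\rangle|-\int|\langle x,(t,1)\rangle|\,d\mu_j\Big|\le\eta\|x\|,\qquad\eta\lesssim n^{-(d+3)/(2d)}.$$
Change signs so that each $z_i$ has nonnegative last coordinate, and put $b=\sum_iz_i-\int(t,1)\,d\mu_j$.

Testing $x=e_{d+1}$ gives $|b_{d+1}|\le\eta$. For $x=e_{d+1}\pm e_k$ with $k\le d$, the product $\langle x,(t,1)\rangle$ is nonnegative on $\Omega$, so $\langle x,b\rangle\le\sqrt2\,\eta$. Thus $\|b\|\lesssim\eta$. Since $a_+=(|a|+a)/2$, the zonotope $\bigoplus_i[0,z_i]$ is within $O(\eta)$ of $Z_j$. This proves (i).

**Test functions.** For a function $\varphi$ on $\mathbb R^{d+1}$, let $\|\varphi\|_*$ be the infimum of $\int\|x\|\,d|\lambda|(x)$ over compactly supported signed measures $\lambda$ with $\varphi(w)=\int|\langle x,w\rangle|\,d\lambda(x)$.

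Suppose that $\sum_{g\in G}c_g\langle x,g\rangle_+$, with real $c_g$, differs from $h_{Z(\mu)}(x)$ by at most $\eta$ on the unit sphere. Adding the errors at $x$ and $-x$ and integrating gives
$$\Big|\int\varphi(t,1)\,d\mu(t)-\sum_gc_g\varphi(g)\Big|\le2\eta\|\varphi\|_*.\tag{6}$$

For $w=(w',w_{d+1})$ with $w_{d+1}\ne0$, write $t(w)=w'/w_{d+1}$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and compact support in $(-\frac12,\frac12)^d$.

**Lemma A.3.** *Let $L\ge1$, and let $U\subset[0,1)^d$ lie in a translate of $L^{-1}\mathbb Z^d$. Define*
$$\beta_U(w)=|w_{d+1}|\sum_{s\in U}\psi\big(L(t(w)-s)\big),$$
*with value $0$ when $w_{d+1}=0$. Then $\|\beta_U\|_*\lesssim L^{(d+3)/2}$.*

*Proof.* On $\mathbb S^d$, the function $\beta_U$ is smooth and even, and vanishes on a fixed neighborhood of the equator. The bumps have disjoint supports, so its derivatives of order $k\le d+3$ are $O(L^k)$. Interpolation between Sobolev norms gives
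$$\|\beta_U\|_{H^{(d+3)/2}}\lesssim\|\beta_U\|_{L^2}^{1/2}\,\|\beta_U\|_{H^{d+3}}^{1/2}\lesssim L^{(d+3)/2}.$$
The cosine transform $\rho\mapsto\int_{\mathbb S^d}|\langle x,\cdot\rangle|\rho(x)\,dx$ multiplies spherical harmonics of even degree $k$ by a number of modulus $\asymp(1+k)^{-(d+3)/2}$ (Bourgain et al., 1989; Groemer, 1996, §3.4). So $\beta_U$ is the transform of a density with $\|\rho\|_{L^1}\lesssim\|\rho\|_{L^2}\lesssim L^{(d+3)/2}$. $\square$

**Lower bound.** Set
$$J=\lfloor\bar m^{1/d}\rfloor,\qquad L=\lceil(2K)^{1/d}/J\rceil,\qquad\delta=\frac1{JL},\qquad\Gamma=\delta\{0,\dots,JL-1\}^d.$$
Then $2K\le|\Gamma|\le2^{d+1}K$, $\delta\asymp K^{-1/d}$ and $L\asymp(K/\bar m)^{1/d}$. Partition $\Gamma$ into the $J^d\le m$ interleaved grids
$$\Lambda_j=\delta j+L^{-1}\{0,\dots,L-1\}^d,\qquad j\in\{0,\dots,J-1\}^d.$$
Let $\mu_j$ be uniform on $\Lambda_j$ and let $Z_j=Z(\mu_j)$. Take the remaining zonotopes to be $\{0\}$. The total length is $\asymp J^d$.

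Let the $\tilde Z_j$ be supported on $G$ with $|G|\le K$, and put $\eta_j=H(Z_j,\tilde Z_j)$. Call $s\in\Gamma$ *free* if
$$\|t(g)-s\|_\infty\ge\delta/2\qquad\text{for all }g\in G\text{ with }g_{d+1}\ne0.$$
Each $g$ violates this for at most one $s$, so at least half of $\Gamma$ is free. Let $U_j$ be the set of free points of $\Lambda_j$.

For numbers $\tau_l=\tau_0+l/L$, $0\le l<L$, comparison of slopes and of the value at $\tau_0$ shows that
$$\min_l|y-\tau_l|=\sum_{l=0}^{L-1}|y-\tau_l|-\sum_{l=1}^{L-1}\Big|y-\frac{\tau_{l-1}+\tau_l}2\Big|-\frac{L-1}{2L}.$$
Apply this in each coordinate and multiply by $|w_{d+1}|$. We find that
$$\chi_j(w)=|w_{d+1}|\min_{s\in\Lambda_j}\|t(w)-s\|_1$$
extends to a continuous nonnegative function with $\|\chi_j\|_*\le3dL$.

We claim that $\varphi=\beta_{U_j}-(2/\delta)\chi_j$ is nonpositive on $G$. If $\beta_{U_j}(g)>0$, then $\|t(g)-s\|_\infty<1/(2L)$ for some $s\in U_j$. This $s$ is the point of $\Lambda_j$ nearest to $t(g)$. Since it is free,
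$$\chi_j(g)\ge\tfrac\delta2|g_{d+1}|\ge\tfrac\delta2\beta_{U_j}(g),$$
which proves the claim.

Also $\int\varphi(t,1)\,d\mu_j=|U_j|/L^d$. The weights of $\tilde Z_j$ are nonnegative, so (6) and Lemma A.3 give
$$|U_j|/L^d\lesssim\eta_j\big(L^{(d+3)/2}+L/\delta\big).$$
Summing over $j$ and using $\sum_j|U_j|\ge(JL)^d/2$, we obtain
$$\sum_j\eta_j\gtrsim J^d\min\{L^{-(d+3)/2},\ \delta/L\}\asymp J^dR(m,K).\qquad\square$$

### A.4 Proofs of Theorem 7 and Corollary 8

We use two published results.

*Packing lemma* (Haussler, 1995; Matoušek, 1999, Lemma 5.14). Let $d>1$. Suppose a set system on a finite set $Y$ has at most $Cr^d$ traces on every $r$-point subset, for all $r\ge1$. For $0<\eta\le1$, any subfamily whose pairwise symmetric differences exceed $\eta|Y|$ has at most $C'\eta^{-d}$ members, where $C'=C'(C,d)$.

*Partial coloring lemma* (Lovett and Meka, 2015, with the tolerance sent to zero). Let $a_k\in\mathbb R^n$ be finitely many vectors, with thresholds $\kappa_k\ge0$ satisfying $\sum_ke^{-\kappa_k^2/16}\le n/16$. Then some $y\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle y,a_k\rangle|\le\kappa_k\|a_k\|$ for all $k$.

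Let $X$ be the boundary of $[-1,1]^{d+1}$.

**Lemma A.4.** *Let $d\ge2$. Let $\xi_i:X\to[0,1]$ be finitely many functions, each a linear combination of at most $2^d+1$ functions $\langle\cdot,w\rangle_+$. For every probability vector $\mu$ and integer $N\ge1$, there is a probability vector $\nu$ with at most $N$ nonzero entries such that*
$$\max_{x\in X}\Big|\sum_i(\mu_i-\nu_i)\xi_i(x)\Big|\lesssim N^{-(d+1)/(2d)}.$$

*Proof.* We may assume that $N$ exceeds a suitable constant. It suffices to reduce a support of size $n>N$ to size at most $7n/8$ with error $O(n^{-(d+1)/(2d)})$. On iteration, these errors are dominated by a geometric series.

Let $I=\{i:0<\mu_i\le2/n\}$ and $n'=|I|\ge n/2$. Put
$$a(x)=\big(n\mu_i\xi_i(x)/2\big)_{i\in I}\in[0,1]^I.$$
Round its entries down to multiples of $1/n'$ to obtain $\bar a(x)$. Then $\|a(x)-\bar a(x)\|_1\le1$.

On $Y=I\times\{1/n',2/n',\dots,1\}$, consider the sets $Y_x=\{(i,z):z\le a_i(x)\}$. On each facet of $X$, membership of a given pair is determined by the signs of $O(1)$ affine functions of $d$ variables. So these sets have $O(r^d)$ traces on any $r$ points. Moreover,
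$$|Y_x\triangle Y_{x'}|/|Y|=\|\bar a(x)-\bar a(x')\|_1/n'.$$

Let $\mathcal N_k$ be a maximal subset of the finite set $\bar a(X)$ with pairwise $\ell_1$ distances greater than $2^{-k}n'$. The packing lemma gives $|\mathcal N_k|\le C2^{kd}$. Stop at a level where $\mathcal N_k=\bar a(X)$.

The single element of $\mathcal N_0$ is the *link* of level $0$. For $k\ge1$, obtain the links of level $k$ by subtracting from each element of $\mathcal N_k$ one $\ell_1$-nearest element of $\mathcal N_{k-1}$. Every $\bar a(x)$ is a sum of one link from each level. Links have entries in $[-1,1]$, so those of level $k$ have squared Euclidean norm at most $2^{1-k}n'$.

Let $k_0$ be largest with $1+\sum_{k=0}^{k_0}C2^{kd}\le n'/32$, so that $2^{k_0d}\asymp n$. Give threshold $0$ to $(\mu_i)_{i\in I}$ and to all links of level at most $k_0$. Give links of level $k>k_0$ the threshold $\kappa\sqrt{k-k_0}$, where $e^{-\kappa^2/16}=2^{-d-1}$. Each of these two groups contributes at most $n'/32$ to the sum in the partial coloring lemma. We obtain $y\in[-1,1]^I$ with $\sum_i\mu_iy_i=0$ and
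$$|\langle y,a(x)\rangle|\lesssim1+\sum_{k>k_0}\sqrt{(k-k_0)2^{-k}n}\lesssim n^{\frac12-\frac1{2d}}\qquad(x\in X).$$

After possibly negating $y$, at least $n'/4\ge n/8$ of its entries equal $-1$. Replace $\mu_i$ by $\mu_i(1+y_i)$ for $i\in I$. The result is a probability vector with support of size at most $7n/8$. The error is $\frac2n|\langle y,a(x)\rangle|\lesssim n^{-(d+1)/(2d)}$. $\square$

*Proof (Theorem 7).* The differences $h_{Z^+}-h_{Z^-}$ are exactly the functions $\sum_{g\in G}c_g\langle\cdot,g\rangle_+$ with real $c_g$. The distance $H(Z\oplus Z^-,Z^+)$ is the uniform distance on the unit sphere between this function and $h_Z$.

**Upper bound.** If $d=1$ or $K/m$ is bounded, the identity (1), which is immediate from the definitions, reduces the claim to Theorem 6. Otherwise assume $Z_j=Z(\mu_j)$ as before. Spend half of the budget on the lattice $\Omega\cap\delta\mathbb Z^d$, where $1/\delta$ is an integer and $\delta\asymp K^{-1/d}$.

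Write each $t\in\Omega$ as a convex combination $\sum_s\alpha_s(t)s$ of the vertices of a lattice cell containing it. Define
$$I_t(x)=\sum_s\alpha_s(t)\langle x,(s,1)\rangle_+,\qquad\xi_t(x)=\frac{I_t(x)-\langle x,(t,1)\rangle_+}{d\delta}.$$
For $x\in X$, convexity and $\|s-t\|_1\le d\delta$ give $0\le\xi_t(x)\le1$.

Apply Lemma A.4 to $\mu_j$ with $N\asymp K/m$, using the other half of the budget, and call the result $\nu_j$. The function
$$\tilde h_j(x)=\int\langle x,(t,1)\rangle_+\,d\nu_j(t)+\int I_t(x)\,d(\mu_j-\nu_j)(t)$$
uses only the lattice and $N$ private directions. On $X$,
$$|\tilde h_j-h_{Z_j}|=d\delta\,\Big|\int\xi_t\,d(\mu_j-\nu_j)\Big|\lesssim\delta N^{-(d+1)/(2d)}\asymp R_\pm(m,K).$$
By homogeneity, the same bound holds on the unit sphere.

**Lower bound.** Use $J,L,\delta,\Gamma$ and the notion of a free point from Section A.3. This time partition $\Gamma$ into the blocks
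$$j/J+\delta\{0,\dots,L-1\}^d,\qquad j\in\{0,\dots,J-1\}^d.$$
Let $\mu_j$ be uniform on block $j$, let $Z_j=Z(\mu_j)$, and again pad with copies of $\{0\}$. Let $U_j$ be the free points of block $j$, and let $\eta_j$ be the error for $Z_j$.

The map $Tw=(Jw'-w_{d+1}j,\ w_{d+1})$ has norm $O(J)$, and $JU_j-j\subset[0,1)^d\cap L^{-1}\mathbb Z^d$. By Lemma A.3, the function
$$\varphi(w)=\beta_{JU_j-j}(Tw)=|w_{d+1}|\sum_{s\in U_j}\psi\big((t(w)-s)/\delta\big)$$
satisfies $\|\varphi\|_*\lesssim JL^{(d+3)/2}$. It vanishes on $G$, so (6) gives $|U_j|/L^d\lesssim\eta_jJL^{(d+3)/2}$, whatever the signs of the weights. Summing,
$$\sum_j\eta_j\gtrsim J^d\,\delta L^{-(d+1)/2}\asymp R_\pm(m,K)\sum_j\ell(Z_j).\qquad\square$$

*Proof (Corollary 8).* The upper bounds are trivial for $K=1$. For $K\ge2$, apply Theorem 6 to the $2m$ zonotopes $P_j,Q_j$ with $\lfloor K/2\rfloor$ directions. Use two neurons per direction, one for the positive output weights and one for the negative ones. This realizes the approximating zonotopes exactly and gives $\mathcal E\lesssim R(2m,\lfloor K/2\rfloor)\asymp R(m,K)$.

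For $\mathcal E_\pm$, apply Theorem 7 to the same $2m$ zonotopes and subtract the approximants of $h_{P_j}$ and $h_{Q_j}$. This suffices because $\mathcal E_\pm$ depends on the compressed network only through the functions $h_{\tilde P_j}-h_{\tilde Q_j}$.

For the lower bounds, take $Q_j=\{0\}$ and let the $P_j$ be the rescaled examples of the two theorems. All zonotopes of a width-$K$ network are supported on a common set of at most $K$ directions, so those theorems apply. $\square$

### A.5 Proof of Theorem 9

**Upper bound.** The functions $F_j(t)=h_{A_j}(t,1)$ belong to $\mathcal F$. Apply Proposition 3 to each of them with one common sample of size $\lceil\sqrt m\,\varepsilon^{-d/2}\rceil$. Some outcome uses $O(\sqrt m\,\varepsilon^{-d/2})$ points in total. By (3), for each $j$, every $t\in\Omega$ is a convex combination $\sum_s\alpha_ss$ of these points with
$$\sum_s\alpha_sF_j(s)\le F_j(t)+\varepsilon.$$
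A lattice with $O(\varepsilon^{-d})$ points has the same property, by the Lipschitz condition.

Take the smaller of the two sets, put the normals $(s,1)$ into $G$, and repeat for every facet of the cube. If $y\in A_j^G$, then
$$\langle y,(t,1)\rangle\le\sum_s\alpha_sF_j(s)\le h_{A_j}(t,1)+\varepsilon,$$
and likewise on the other facets. Points of $X$ have norm at least one, so $\operatorname{dist}(y,A_j)\le\varepsilon$.

**Lower bound.** Given $m$ and $K$, take the interleaved grids $\Lambda_j$ of Section A.3. Let $\tau_{k,0},\dots,\tau_{k,L-1}$ be the values of the $k$-th coordinate on $\Lambda_j$. Define a body $A_j$ in the unit ball by
$$h_{A_j}(w)=\frac1{2dL}\sum_{k=1}^d\sum_{l=0}^{L-1}|w_k-\tau_{k,l}\,w_{d+1}|,$$
and repeat bodies if necessary to obtain $m$ of them.

If $|G|\le K$, some $\Lambda_j$ contains a free point $s$. Write $h_{A_j}=h_1+h_2$, where $h_1$ consists of the $d$ terms with $\tau_{k,l}=s_k$. Put $\eta=\delta/(4dL)$. Then $h_1(s,1)=0$, and $h_1(g)\ge\eta|g_{d+1}|$ for all $g\in G$ because $s$ is free.

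Since $h_2$ is sublinear, there is $y_0$ with $\langle y_0,\cdot\rangle\le h_2$ and equality at $(s,1)$. The point $y=y_0+\eta e_{d+1}$ lies in $A_j^G$, while $\langle y,(s,1)\rangle=h_{A_j}(s,1)+\eta$. Therefore
$$H(A_j,A_j^G)\ge\frac\eta{\sqrt{d+1}}\asymp\Big(\frac{\bar m}{K^2}\Big)^{1/d}.$$
For this to be at most $\varepsilon$, we need $K\gtrsim\min\{\sqrt m\,\varepsilon^{-d/2},\varepsilon^{-d}\}$. $\square$
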